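# One Coin Suffices for Stochastic Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum, mean and max aggregation each assign the same output to many different multisets. The main theorem of Wang and Karaletsos (2021) says that suitable multiplicative noise removes this ambiguity: the output distribution of one aggregator determines any finite multiset of nonzero vectors. We prove the theorem from a single counting identity. Keep each vector with a transcendental probability $p$, and add the survivors. The probability of obtaining $v\neq\mathbf 0$ is an integer polynomial in $p$, and its linear coefficient is the multiplicity of $v$. The proof covers every dimension and every multiset size, and uses no transforms, moments or factorization. Short additions handle the mean, the max, and noise with a smooth density.

## 1 Introduction: Noisy Aggregation and the Limits of Moments

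A graph neural network (GNN) updates a node by pooling the multiset of its neighbors' features. Pooling loses information. For example, at least $n$ continuous real-valued aggregators are required to separate all multisets of $n$ real numbers (Corso et al., 2020).

Wang and Karaletsos (2021) multiply each feature by random noise before pooling, a scheme they call *stochastic aggregation* (STAG). Their Theorem 1 asserts that, for some noise distribution on $\mathbb R^C$, the output law of a single aggregator determines every multiset in $\mathbb R^C\setminus\{\mathbf 0\}$.

Their argument treats SUM with $C=1$ and uniform noise. It computes a moment generating function, expands it to extract all power sums of the multiset, and recovers the multiset from those power sums. The extensions to vectors, MEAN and MAX are asserted without proof. The extraction step also has a gap: under uniform noise, $\{1,2,-3\}$ and $\{-1,-2,3\}$ have the same output law (Section B.1). The theorem leaves the noise free, however, and is true as stated.

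We avoid moments altogether. When exactly one neighbor survives a random mask, the sum *is* that neighbor. A transcendental survival probability lets us separate these outcomes from all the others.

Our contributions are the following:

- We prove the theorem of Wang and Karaletsos in full by reading off one coefficient (Theorem 1).
- We extend the count to MAX, obtaining one noise distribution that serves all three aggregators (Theorem 2).
- We show that, for SUM and MEAN, the noise can have a smooth positive density (Corollary 3).

## 2 Preliminaries

### 2.1 Multisets and Aggregators

Fix $C\ge1$. Input multisets $X=\{x_1,\dots,x_n\}$ are finite, with elements in $\mathbb R^C\setminus\{\mathbf 0\}$. Individual coordinates may vanish, and two multisets being compared may have different sizes. We write $m_X(v)$ for the multiplicity of $v$ in $X$. The aggregators SUM, MEAN and MAX act coordinatewise. (The empty multiset may be included by giving it the output $\mathbf 0$.)

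### 2.2 Perturbed Multisets

Following Definition 1 of Wang and Karaletsos (2021), a distribution $q$ on $\mathbb R^C$ perturbs $X$ into

$$\xi_q(X)=\{z_1\odot x_1,\dots,z_n\odot x_n\},\qquad z_1,\dots,z_n\ \text{independent with law } q,$$

where $\odot$ is the coordinatewise product. Elements sent to $\mathbf 0$ stay in the multiset, so MEAN always divides by $n$.

An aggregator $\rho$ *discriminates under $q$* if, for all $X$ and $Y$,

$$\rho(\xi_q(X))\overset{d}{=}\rho(\xi_q(Y))\iff X=Y\text{ as multisets}.$$

The theorem to be proved says that some aggregator discriminates under some $q$. The implication $\Leftarrow$ always holds, because $\rho$ is permutation invariant and the $z_i$ are i.i.d.

### 2.3 Transcendental Probabilities

A number $p$ is *transcendental* if it is not a root of any nonzero integer polynomial. Equivalently, two integer polynomials that agree at $p$ have the same coefficients. So if a number is an integer polynomial in $p$, its *coefficient of $p^k$* is well defined. There are only countably many integer polynomials, so all but countably many $p\in(0,1)$ are transcendental.

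## 3 Related Work

### 3.1 Injective and Randomized Aggregation

Storing integer multiplicities in one real number is an established device, and we borrow it. Xu et al. (2019) use positional encodings and an irrational self-weight. Bravo et al. (2024) use linear independence over $\mathbb Q$ to simplify a result of Amir et al. (2023). In those works the independent numbers are features produced by the network. Here the features are arbitrary and untransformed, and the independence lies in the probabilities.

Our basic noise is the edge mask of DropEdge (Rong et al., 2020). The closest use of such masks is DropGNN (Papp et al., 2021), which gains expressiveness from runs where exactly one node is *removed*. Its Lemma 1 separates multisets of equal size under mean aggregation. We use outcomes where exactly one element is *kept*, and one fixed probability serves all sizes.

### 3.2 Reconstruction from Random Sums

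With a fair coin, the output law of SUM is the normalized multiset of subset sums. Over $\mathbb R^C$, this determines $X$ only up to negating a zero-sum submultiset (Ciprietti and Glaudo, 2023; see also Glaudo and Kravitz, 2024). The example in Section B.1 uses the same symmetry.

We know of no published proof of the STAG theorem other than the original argument. Its transform approach can be repaired by a standard computation. With one exponential weight shared across channels, the sum has characteristic function $\prod_j(1-\mathrm i\langle t,x_j\rangle)^{-1}$, and unique factorization in $\mathbb C[t_1,\dots,t_C]$ recovers $X$. That route needs a transform and a factorization theorem, and it does not apply to MAX. Ours needs only the definition in Section 2.3.

## 4 Theory: One Coin Discriminates All Multisets

Let $\mathbf 1=(1,\dots,1)\in\mathbb R^C$. We toss one coin for each element of the multiset.

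**Theorem 1.** *Let $p\in(0,1)$ be transcendental, and let $q$ give probability $p$ to $\mathbf 1$ and $1-p$ to $\mathbf 0$. Then SUM discriminates under $q$, and so does MEAN.*

The SUM case alone is the theorem of Wang and Karaletsos. It holds because, for every $v\ne\mathbf 0$,

$$\Pr\big[\operatorname{SUM}(\xi_q(X))=v\big]=m_X(v)\,p+(\text{an integer combination of }p^2,p^3,\dots).$$

All proofs are in Section A.

For example, take $v=3$. The multiset $\{1,2,-3\}$ produces $3$ with probability $p^2-p^3$, while $\{-1,-2,3\}$ produces it with probability $p-2p^2+p^3$. The linear coefficients, $0$ and $1$, are the two multiplicities of $3$.

## 5 Random Signs Extend the Count to MAX

A plain coin is not enough for MAX. Both $\{-1,-2\}$ and $\{-1,-3\}$ return $-1$ with probability $p^2$ and $0$ otherwise. We therefore let the mask change signs, and label each sign pattern with its own power of $p$.

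**Theorem 2.** *Let $p\in(0,\tfrac12)$ be transcendental, let $K=2^C$, and list $\{-1,1\}^C$ as $s_K,\dots,s_{2K-1}$. Let $q$ give probability $p^k$ to $s_k$ and the remaining probability to $\mathbf 0$. Then each of SUM, MEAN and MAX discriminates under $q$.*

The exponents lie in $[K,2K)$ so that one survivor cannot be confused with two.

## 6 The Noise Can Be Continuous

The theorem permits discrete noise, but STAG is often run with Gaussian noise. Adding one coin to that noise is enough.

**Corollary 3.** *Let $p\in(0,1)$ be transcendental, $\mu\ge0$ and $\sigma>0$. Let $q$ be the law of $b\mathbf 1+g$, where $b\sim\operatorname{Bernoulli}(p)$ and $g\sim\mathcal N(\mu\mathbf 1,\sigma^2I)$ are independent. Then SUM and MEAN discriminate under $q$.*

## 7 Discussion

Under a transcendental coin, each multiplicity is determined by a single output probability. The proof for SUM uses only addition, so it works verbatim for nonzero elements of any abelian group. Zero must be excluded, because appending it never changes a perturbed sum.

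Like the original theorem, our results concern exact distributions. They do not say how well a trained network separates multisets from a few samples. When sizes are bounded, rounding can replace transcendence (Section B.3).

---

# Supplementary Material

## A Theorems and Proofs

**Theorem 1.** *Let $p\in(0,1)$ be transcendental, and let $q$ give probability $p$ to $\mathbf 1$ and $1-p$ to $\mathbf 0$. Then SUM discriminates under $q$, and so does MEAN.*

*Proof.* Fix $v\neq\mathbf 0$. Summing over the set $I$ of surviving indices gives

$$\Pr\big[\operatorname{SUM}(\xi_q(X))=v\big]=\sum_{\substack{I\subseteq\{1,\dots,n\}\\ \sum_{i\in I}x_i=v}}p^{|I|}(1-p)^{n-|I|}.\tag{1}$$

This is an integer polynomial in $p$. The empty set does not occur, since $v\ne\mathbf 0$. Each of the $m_X(v)$ singletons contributes $1$ to the coefficient of $p$, and larger sets contribute $0$. As $p$ is transcendental, the probability determines this coefficient, which is $m_X(v)$. So the output law determines $X$.

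For MEAN, put $X/n=\{x_1/n,\dots,x_n/n\}$. Then $\operatorname{MEAN}(\xi_q(X))=\operatorname{SUM}(\xi_q(X/n))$, so the law determines $X/n$, hence its size $n$, hence $X$. ∎

**Theorem 2.** *Let $p\in(0,\tfrac12)$ be transcendental, let $K=2^C$, and list $\{-1,1\}^C$ as $s_K,\dots,s_{2K-1}$. Let $q$ give probability $p^k$ to $s_k$ and the remaining probability to $\mathbf 0$. Then each of SUM, MEAN and MAX discriminates under $q$.*

*Proof.* We have $q(\mathbf 0)=1-p^K-\dots-p^{2K-1}>0$, so every outcome $(z_1,\dots,z_n)$ has a probability that is an integer polynomial in $p$. Let $\omega_{i,k}$ be the outcome with $z_i=s_k$ and all other masks zero. Its probability is $p^kq(\mathbf 0)^{n-1}$, which is $p^k$ plus terms of degree at least $2K$. Outcomes with two or more nonzero masks contribute only terms of degree at least $2K$. So if an event $E$ excludes the all-zero outcome and $K\le k<2K$, then

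$$\text{the coefficient of }p^k\text{ in }\Pr[E]\ \text{ is }\ \#\{i:\omega_{i,k}\in E\}.\tag{2}$$

For SUM, take $s_k=\mathbf 1$ and $E=\{\operatorname{SUM}(\xi_q(X))=v\}$ with $v\ne\mathbf 0$. Then (2) gives $m_X(v)$. MEAN follows by rescaling, as before.

For MAX, let $u^+$ denote the coordinatewise positive part of $u$, and take $E=\{\operatorname{MAX}(\xi_q(X))^+=v\}$. On $\omega_{i,k}$ we have $\operatorname{MAX}(\xi_q(X))^+=(s_k\odot x_i)^+$, including when $n=1$. By (2), the output law therefore determines

$$N_X(s,v)=\#\{i:(s\odot x_i)^+=v\}\qquad\text{for all } s\in\{-1,1\}^C,\ v\neq\mathbf 0.$$

Suppose $X\neq Y$. Among the finitely many $w$ with $m_X(w)\neq m_Y(w)$, choose one of greatest Euclidean norm. Choose $s$ so that the nonzero vector $v=s\odot w$ has no negative coordinate. Then $x=w$ solves $(s\odot x)^+=v$. For any other solution $x$, the vector $s\odot x$ has a negative coordinate. Thus $\|x\|>\|v\|=\|w\|$, and so $m_X(x)=m_Y(x)$. It follows that

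$$N_X(s,v)-N_Y(s,v)=m_X(w)-m_Y(w)\neq0,$$

and the two output laws differ. ∎

**Corollary 3.** *Let $p\in(0,1)$ be transcendental, $\mu\ge0$ and $\sigma>0$. Let $q$ be the law of $b\mathbf 1+g$, where $b\sim\operatorname{Bernoulli}(p)$ and $g\sim\mathcal N(\mu\mathbf 1,\sigma^2I)$ are independent. Then SUM and MEAN discriminate under $q$.*

*Proof.* The perturbed sum is $S=B+G$, where $B=\sum_i b_ix_i$ and $G=\sum_i g_i\odot x_i$ are independent. The coordinates $G_c$ are independent Gaussians, possibly degenerate, with means $\mu\sum_i x_{ic}$ and variances $\sigma^2\sum_i x_{ic}^2$. Since

$$\mathbb E\,S_c=(p+\mu)\sum_i x_{ic},\qquad \operatorname{Var}S_c=\big(p(1-p)+\sigma^2\big)\sum_i x_{ic}^2,$$

the law of $S$ determines the law of $G$. The characteristic function of $G$ never vanishes, so dividing that of $S$ by it recovers the law of $B$. Theorem 1 then recovers $X$. MEAN follows by rescaling. ∎

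## B Extra Results

### B.1 Symmetric noise does not discriminate under SUM

Let $X=\{1,2,-3\}$, and let the $z_i$ be independent and uniform on $(0,1)$. The variables $1-z_i$ have the same joint law, and $\sum_i x_i=0$. Hence

$$\sum_i z_ix_i\overset d=\sum_i(1-z_i)x_i=\sum_i z_i(-x_i).$$

So $X$ and $-X$ have the same output law, although their sums of cubes are $-18$ and $18$. This contradicts the step of the original argument that deduces equality of all power sums. The same pair defeats any scalar noise that is symmetric about a point, including every Gaussian.

### B.2 The channels must share randomness

Let $X=\{(1,1),(2,2)\}$ and $Y=\{(1,2),(2,1)\}$, and suppose the two coordinates of the noise are independent. Under SUM, MEAN or MAX, the two output coordinates are then independent. Each is computed from the scalar multiset $\{1,2\}$ for both inputs, so the output laws coincide. Some dependence across channels, such as our shared coin, is therefore necessary for these aggregators.

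### B.3 Rounding replaces transcendence for bounded sizes

Suppose $n\le N$, and use the coin of Theorem 1 with any $0<p\le 1/(2N^2)$. In (1), the singletons contribute $m_X(v)\,p(1-p)^{n-1}$, which lies between $m_X(v)p-n(n-1)p^2$ and $m_X(v)p$. Larger sets contribute between $0$ and $\binom n2p^2$, by a union bound over pairs of survivors. Therefore

$$\left|\frac1p\Pr\big[\operatorname{SUM}(\xi_q(X))=v\big]-m_X(v)\right|\le n(n-1)p<\frac12,$$

and $m_X(v)$ is the integer nearest to the rescaled probability.
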